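\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Simultaneous blind deconvolution without kernel observations: minimax rates for compactly supported coprime kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
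\maketitle

\begin{abstract}
We study simultaneous deconvolution with fractional Gaussian noise when the kernels are unknown and unobserved. The kernels of the best $M_0\ge2$ channels are assumed to be regular-smooth of known orders, quantitatively coprime, and supported in an unknown interval shorter than half the period. The response has Besov smoothness $s$, and its Fourier coefficients obey the matching lower bound on a sufficiently dense set of frequencies. We determine the minimax exponent and attain it adaptively. For $s\le2$ it is the known-kernel exponent of the weakest of the $M_0$ channels, and for $s>2$ it is strictly smaller. The half-period threshold is sharp, and the upper bound extends to images in white noise.

\medskip\noindent
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Suppose that a real $1$-periodic response $f$ is to be recovered from the outputs of $M$ channels,
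\be\label{model}
Y_l(t)=(f*g_l)(t)+\eps_lZ_{1l}(t),\qquad t\in[0,1],\quad l=1,\dots,M,
\ee
with unknown kernels $g_l$. One may or may not also have measurements of the periodized kernels,
\be\label{kernel}
g_l^\delta(t)=g_l(t)+\delta_lZ_{2l}(t),\qquad t\in[0,1],\quad l=1,\dots,M.
\ee
Here $Z_{1l}$ and $Z_{2l}$ are independent fractional Gaussian noises (fGn), with spectral densities proportional to $|x|^{\alpha_{1l}-1}$ and $|x|^{\alpha_{2l}-1}$, where $\alpha_{1l},\alpha_{2l}\in(0,1]$. The value $\delta_l=\infty$ means that $g_l$ is not observed.

With known kernels, this model was studied by De Canditiis and Pensky~(2006), Wishart~(2013) and Kulik et al.~(2015). The rate is then that of the best channel. Noisy operators were treated by Cavalier and Hengartner~(2005), Hoffmann and Reiss~(2008), Delattre et al.~(2012) and Johannes and Schwarz~(2013). For one channel in white noise, Sobolev smoothness $s$ and degree of ill-posedness $\nu$, the kernel noise contributes an unavoidable term $\delta^{2\min(1,s/\nu)}$. Benhaddou~(2018) considered \fr{model}--\fr{kernel} with $\eps_l=\eps^{\alpha_{1l}}$ and $\delta_l=\delta^{\alpha_{2l}}$, and stated a rate which is the larger of a signal term and a kernel term. These bounds tend to zero only if the kernel noise does. They make no use of the fact that channels with a common input carry information about one another's kernels.

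That information lies in the cross-relations $(f*g_l)*g_{l'}=(f*g_{l'})*g_l$. Xu et al.~(1995) showed that they identify coprime finite filters when the input is rich enough, and Harikumar and Bresler~(1999) applied them to discrete images. The method is sensitive to noise. Lee et al.~(2018) proved non-asymptotic bounds for it by restricting the filters to known random subspaces. For known continuous kernels, strong coprimality in the sense of H\"ormander~(1967) is the classical reason for using several channels (Casey and Walnut~(1994)), and a continuous analogue of the resultant goes back to Gohberg and Heinig~(1976). In the different setting of density deconvolution, Gassiat et al.~(2022) dispense with observations of the error law by exploiting independent coordinates. We know of no minimax theory for \fr{model} with nonparametric, unobserved kernels.

The purpose of this paper is to provide one. We assume that the best $M_0\ge2$ kernels satisfy the usual regular-smooth condition jointly at all \emph{complex} frequencies, and that they are supported in an unknown interval of length at most $a<1/2$. We also assume that $f$ belongs to a ball of $B^s_{2,\infty}$ and that its Fourier coefficients are at least of order $|m|^{-s-1/2}$ on a set of frequencies of density greater than $2a$. Write the known-kernel rate of the weakest of the $M_0$ channels as $N^{-2s}$. Under a restriction which always holds when the degrees of ill-posedness are at least one, the minimax risk with no kernel observations is
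\[
N^{-2\min(s,2)+o(1)}.
\]
For $s<2$ and a pointwise upper bound on the spectrum, it is exactly of order $N^{-2s}$. In that case two uncalibrated channels of equal quality do as well as two perfectly known ones, up to a constant. When \fr{kernel} is available, its noise enters only through the parametric term $\delta^2$, up to logarithms. If $a>1/2$, no estimator is uniformly consistent without \fr{kernel}. We also prove a version of the upper bound in higher dimensions, which covers defocus blur with unknown aperture profiles.

The upper bounds rest on a Lipschitz stability estimate for the cross-relations, which we derive from Carleson's corona theorem. The lower bound for $s>2$ combines a Wiener--Hopf factorization with the moment-matching method of Lepski et al.~(1999).

\section{Estimation Algorithm.}

Let $\tilde h(z)=\int h(t)e^{-2\pi izt}dt$, where the integral is over $\RR$ for kernels and over $[0,1]$ for $f$ and the data. Put $\br z=1+|z|$, $u\vee v=\max(u,v)$ and, for numbers, $u\wedge v=\min(u,v)$. For vectors, $|u|$ is the Euclidean norm and $[u,v]=(u_lv_{l'}-u_{l'}v_l)_{l<l'}$, so that $|[u,v]|\le|u||v|$. The constants $c,C>0$ may depend on the fixed parameters of the model and of the classes below, but not on $f$, $g$ or the noise levels.

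Fix $2\le M_0\le M$, $0<a\le1$ and $\nu_1,\dots,\nu_M>0$, and define
\[
G(z)=\big(\br z^{\nu_l}\tilde g_l(z)\big)_{l\le M_0}.
\]
The vectors $H$ and $\widehat G$ are formed in the same way from kernels $h$ and $\widehat g$.

\medskip\noindent
{\bf Assumption 1.} The kernels are real compactly supported functions or distributions, and $g_1,\dots,g_{M_0}$ are supported in an unknown closed interval $I$ of length at most $a$. Moreover,
\begin{align}
|\tilde g_l(x)|&\le C_0\br x^{-\nu_l} &&\text{for all $x\in\RR$ and all $l$},\label{A1}\\
|G(z)|&\ge c_0\max_{t\in I}|e^{-2\pi izt}| &&\text{for all $z\in\mathbb C$},\label{A2}\\
\tilde g_1(0)&=1,\qquad \tilde g_1'(0)=0.\label{A3}
\end{align}
This class is denoted by $\cG$.

\medskip
Condition \fr{A3} fixes the scale and the shift, which can otherwise be traded between $f$ and the kernels. By the Phragm\'en--Lindel\"of principle, \fr{A1} and the support condition imply
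\be\label{PL}
|G(z)|\le C\max_{t\in I}|e^{-2\pi izt}|,\qquad z\in\mathbb C.
\ee
Condition \fr{A2} asks for the reverse inequality. In particular, the transforms have no common zero. Examples are given in Remark~\ref{rem}.

Taking Fourier coefficients in \fr{model} gives
\[
\bY(m):=\big(\br m^{\nu_l}\tilde Y_l(m)\big)_{l\le M_0}=\tilde f(m)G(m)+\bE(m),\qquad m\in\ZZ,
\]
where $\bE_l(m)=\eps_l\br m^{\nu_l}\tilde Z_{1l}(m)$. For $j\ge0$, let $W_j=\{m:2^j\le\br m<2^{j+1}\}$ and
\[
\|v\|_{j,2}^2=2^{-j}\sum_{m\in W_j}|v(m)|^2,\qquad \|v\|_{j,\infty}=\max_{m\in W_j}|v(m)|.
\]
Set $\bar\eps=\max_{l\le M_0}\eps_l$, which we take to be small, and $\cL=\ln(1/\bar\eps)$. Choose
\begin{gather*}
\sigma_j=\max_{l\le M_0}\eps_l2^{j(\nu_l+(\alpha_{1l}-1)/2)},\qquad J=\min\{j:2^j\sigma_j^2\ge1\},\\
\lambda_{j,2}=\rho\,\sigma_j(1+2^{-j}\cL)^{1/2},\qquad \lambda_{j,\infty}=\rho\,\sigma_j\cL^{1/2}.
\end{gather*}
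These thresholds are justified by the following lemma.

\begin{lemma}\label{lem:noise}
Let $Z$ be an fGn with parameter $\alpha$, and let $\varphi$ be a real trigonometric polynomial. Then
\be\label{varlow}
\Var\int_0^1\varphi Z\ge c\sum_m\br m^{\alpha-1}|\tilde\varphi(m)|^2.
\ee
If the frequencies of $\varphi$ lie in $W_j$, this variance is at most $C2^{j(\alpha-1)}\|\varphi\|_2^2$. Let $\Omega$ be the event that $\|\bE\|_{j,r}\le\lambda_{j,r}$ for all $j\le J$, $r\in\{2,\infty\}$, and that $|\tilde Z_{2l}(m)|\le\rho\cL^{1/2}$ for all $|m|\le J$, $l\le M_0$. If $\rho$ is large enough, depending only on $M_0$ and the $\nu_l,\alpha_{1l},\alpha_{2l}$, then $\Pr(\Omega^c)\le C\bar\eps^{\,4}$.
\end{lemma}

Call $h=(h_1,\dots,h_{M_0})$ a \emph{candidate} if its components are real distributions supported in a common interval of length at most one, satisfy \fr{A1} and \fr{A3}, and obey
\begin{align}
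\|[\bY,H]\|_{j,r}&\le C_0M_0^{1/2}\lambda_{j,r}, && j\le J,\ r\in\{2,\infty\},\label{cross}\\
|\tilde h_l(m)-\tilde g_l^\delta(m)|&\le\rho\,\delta_l\cL^{1/2}, && |m|\le J,\ l\le M_0.\label{fit}
\end{align}
Condition \fr{fit} is void when $\delta_l=\infty$. For a fixed interval, all the constraints are convex. Let $\widehat g$ be \emph{a candidate whose supporting interval $\widehat I$ is shortest}. This is the continuous counterpart of choosing the smallest admissible filter order.

The choice is well defined. If $t$ is the midpoint of the interval, then the derivative of $e^{2\pi izt}\tilde h_1(z)$ at zero is $2\pi it$, so \fr{PL} and Cauchy's estimate give $|t|\le C$. By Montel's theorem, the pairs formed by a candidate and its interval make up a compact set, which is defined by constraints jointly closed in the pair and the data. Hence a minimizer exists and can be selected measurably, unless there is no candidate, in which case we put $\widehat f=0$.

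Finally, define the block thresholding estimator
\be\label{fhat}
\widehat f(t)=\sum_{j=0}^J\II\big(\|\bY\|_{j,2}>2\lambda_{j,2}\big)\sum_{m\in W_j}\frac{\widehat G(m)^*\bY(m)}{|\widehat G(m)|^2\vee c_0^2}\,e^{2\pi imt}.
\ee

\section{Minimax adaptivity and convergence rates in the $L^2$-risk.}

{\bf Assumption 2.} For some $s>0$, $\beta\ge s+1/2$, $A,b>0$ and $\Lambda\subseteq\ZZ$,
\be\label{F}
\sum_{m\in W_j}|\tilde f(m)|^2\le A^22^{-2js}\quad(j\ge0),\qquad |\tilde f(m)|\ge b\br m^{-\beta}\quad(m\in\Lambda).
\ee
This class is denoted by $\cF$. The subclass on which $|\tilde f(m)|\le A\br m^{-s-1/2}$ for all $m$ is denoted by $\cF^\circ$.

\medskip
The first condition defines a ball of $B^s_{2,\infty}$, and this space contains $B^s_{p,q}$ for $p\ge2$. The second is a persistent excitation condition. The size of $\Lambda$ is measured by its lower density
\[
D^-(\Lambda)=\liminf_{T\to\infty}\ \inf_x\ T^{-1}\#\big(\Lambda\cap[x,x+T]\big)\le1.
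\]
Define
\[
\gamma_l=\beta+\nu_l+\frac{\alpha_{1l}-1}2,\qquad N_l=\eps_l^{-1/\gamma_l},\qquad N=\min_{l\le M_0}N_l.
\]
Then $\gamma_l>s$ and $\cL\asymp\ln N$. \emph{We assume throughout that $\gamma_l>1$ for all $l$}, which is automatic if $\nu_l\ge1$. For $\beta=s+1/2$,
\[
N_l^{-2s}=\eps_l^{4s/(2s+2\nu_l+\alpha_{1l})}
\]
is the rate of channel $l$ when its kernel is known.

The upper bounds depend on the next lemma. It says that an approximate solution of the cross-relations is close to the true kernels times a common polynomial. Note that $h$ is not required to be coprime.

\begin{lemma}\label{lem:stab}
Let $2a<D^-(\Lambda)$, and let $I$ be an interval of length at most $a$ centered at zero. Suppose that $g$ and $h$ are supported in $I$ and satisfy \fr{A1}, and that $g$ satisfies \fr{A2}. Let $\gamma>0$ be a non-integer and $r\in\{2,\infty\}$, and assume that
\be\label{hyp}
\|\II_\Lambda[G,H]\|_{j,r}\le\eta2^{j\gamma}\qquad\text{for all }j\ge0.
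\ee
Then there is a polynomial $P$ of degree at most $\lfloor\gamma\rfloor$ such that $|H(z)-P(z)G(z)|\le C\eta$ for $|z|\le1/2$, and
\begin{align*}
\|H-PG\|_{j,2}&\le C\eta2^{j\gamma}\quad(j\ge0) &&\text{if }r=2,\\
|H(x)-P(x)G(x)|&\le C\eta\br x^\gamma\ln(2\br x)\quad(x\in\RR) &&\text{if }r=\infty.
\end{align*}
\end{lemma}

\begin{theorem}\label{th:up}
Let $2a<D^-(\Lambda)$, let $\rho$ be as in Lemma~\ref{lem:noise}, and put $\bar\delta=\max_{l\le M_0}\delta_l\in(0,\infty]$. Then, for all large $N$, estimator \fr{fhat} satisfies
\be\label{up1}
\sup_{f\in\cF,\,g\in\cG}\EE\|\widehat f-f\|_2^2\le C(\ln N)^4\big[N^{-2s}+(\bar\delta^{\,2}\wedge N^{-4})\big].
\ee
If $s\neq2$, then also
\be\label{up2}
\sup_{f\in\cF^\circ,\,g\in\cG}\EE\|\widehat f-f\|_2^2\le CN^{-2(s\wedge2)}.
\ee
\end{theorem}

For the lower bounds, let $\cR(\Theta)=\inf_{\check f}\sup_{f\in\Theta,\,g\in\cG}\EE\|\check f-f\|_2^2$, where the infimum is over all estimators based on the data from all $M$ channels.

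\begin{theorem}\label{th:low}
Let $\beta=s+1/2$ and $N_1\ge\dots\ge N_M$, so that $N=N_{M_0}$. Let $\Lambda\subseteq\ZZ$ be arbitrary, and suppose that $b/A$ and $c_0$ are small enough and $C_0$ is large enough. Put $\underline\delta=\min_{l\le M}\delta_l$. Then the following statements hold for all large $N$.
\begin{itemize}
\item[(a)] If $\underline\delta=\infty$, or if $N_1\asymp N$, then $\cR(\cF^\circ)\ge cN^{-2s}$. In the second case this is true even for known kernels.
\item[(b)] If $\underline\delta=\infty$, or if all $\nu_l\ge3$, then $\cR(\cF^\circ)\ge c_\kappa(\underline\delta^2\wedge N^{-4})^{1+\kappa}$ for every fixed $\kappa>0$.
\item[(c)] If $a>1/2$, then $\cR(\cF)\ge cx^{-2s}$ for every $x\ge1$ such that $\delta_l^2x^{2\nu_l+\alpha_{2l}-1}\ge1$ for all $l$. In particular, $\cR(\cF)\ge c$ when $\underline\delta=\infty$.
\end{itemize}
\end{theorem}

The last result concerns images. We say that $\Lambda\subseteq\ZZ^d$ is \emph{sampling} for a cube if
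\be\label{samp}
\int_{\RR^d}|F|^2\le C\sum_{m\in\Lambda}|F(m)|^2
\ee
whenever $F$ is the Fourier transform of an $L^2$ function supported in that cube. For example, $\ZZ^d$ is sampling for the unit cube.

\begin{theorem}\label{th:d}
Consider \fr{model} on $[0,1]^d$, $d\ge2$, with white noise of level $\eps$ in every channel, $\nu_l=\nu$, $M_0=M$ and no kernel observations. Let the kernels be supported in an unknown set of diameter at most $a$, where $a<1/2$ is known. Suppose that for every unit vector $\omega$ their one-dimensional projections, whose transforms are $\tilde g_l(z\omega)$, satisfy Assumption~1 with the same $c_0$ and $C_0$. Let \fr{F} hold on $\ZZ^d$, with $\beta\ge s+d/2$ and with $\Lambda$ sampling for a cube of side greater than $2a$. Then there is an estimator, not depending on $s,\beta,A,b,\Lambda$, such that for all small $\eps$, uniformly in such $f$ and $g$,
\[
\EE\|\widehat f-f\|_2^2\le C|\ln\eps|^4\,\eps^{2(s\wedge2)/(\beta+\nu)}.
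\]
For $\beta=s+d/2$ and $s\le2$, this is the known-kernel rate $\eps^{4s/(2s+2\nu+d)}$ up to the logarithm.
\end{theorem}

\begin{remark}\label{rem}\rm
{\bf(i)} Under the conditions of both Theorems~\ref{th:up} and~\ref{th:low}, and with no kernel observations, $\cR(\cF)$ and $\cR(\cF^\circ)$ equal $N^{-2(s\wedge2)+o(1)}$. For $s<2$ one has $\cR(\cF^\circ)\asymp N^{-2s}$. The elbow at $s=2$ occurs because \fr{A3} fixes two moments of the kernel, while a common blur of width slightly less than $1/N$ cannot be detected.

\noindent{\bf(ii)} For $M_0=2$ the rate is set by the \emph{second best} channel. With $\eps_l=\eps^{\alpha_{1l}}$ and equal $\nu_l$, it depends on the second largest $\alpha_{1l}$. The bounds of Kulik et al.~(2015) and Benhaddou~(2018) depend on the largest.

\noindent{\bf(iii)} If $N_1\asymp N$, all $\nu_l\ge3$ and all $\delta_l=\delta$, the same two theorems show that the minimax risk is $N^{-2s}+(\delta^2\wedge N^{-4})$ up to a factor $N^{o(1)}$. Once $a>1/2$, part (c) brings back the usual kernel term, which is $\delta^{2s/\nu}$ in white noise with $\nu_l=\nu$. Every kernel used in the lower bounds satisfies $|\tilde g_l(m)|\asymp\br m^{-\nu_l}$, the condition imposed in Benhaddou~(2018).

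\noindent{\bf(iv)} Assumption~1 is generic among kernels with end jumps. Let $g_l=w_l\II_I$, $l=1,2$, where $I=[t_-,t_+]$ and $w=(w_1,w_2)$ is absolutely continuous. Integration by parts and the Riemann--Lebesgue lemma give, as $|z|\to\infty$,
\[
2\pi iz\,\tilde g(z)=w(t_-)e^{-2\pi izt_-}-w(t_+)e^{-2\pi izt_+}+o\big(\max_{t\in I}|e^{-2\pi izt}|\big).
\]
So \fr{A1} and \fr{A2} hold with $\nu_l=1$ and some $c_0,C_0$ whenever $w(t_-)$ and $w(t_+)$ are linearly independent and $\tilde g_1,\tilde g_2$ have no common zero. Such $w$ form an open set in $W^{1,1}(I)$. This set is also dense. Indeed, for all but countably many real $p$, the transform of $e^{pt}\II_I$ vanishes at no zero of $\tilde g_1$. Adding $ue^{pt}$ to $w_2$ then removes the common zeros, except for countably many $u$.

\noindent{\bf(v)} An example for Theorem~\ref{th:d} is defocus blur with graded apertures. Let $g_1$ be the uniform density on the ball $|t|\le a/2$, and let $g_{1+k}=(1+t_k)g_1$ for $k=1,\dots,d$. Then
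\[
|\tilde g(z\omega)|\asymp|z|^{-d/2}\big(|J_{d/2}(\pi az)|+|J_{d/2+1}(\pi az)|\big).
\]
Consecutive Bessel functions have no common nonzero root, so Hankel's asymptotic formula gives \fr{A1} and \fr{A2} with $\nu=(d+1)/2$. By \fr{PL}, these persist under all perturbations $h$ supported in the ball for which $\sup_x\br x^\nu|\tilde h(x)|$ is small.

\noindent{\bf(vi)} Excitation is generic as well. Take any function in $B^s_{2,\infty}$ and add $\br m^{-s-1/2}\xi_m$ to its coefficients, where the $\xi_m=\bar\xi_{-m}$, $m\ge1$, are independent and uniform on the unit disc. Let $\beta=s+1/2+\kappa$ and $b=1$. The lower bound in \fr{F} fails at $m$ with probability at most $\br m^{-2\kappa}$. By the Borel--Cantelli lemma, only finitely many windows of any given length contain more than $1/(2\kappa)$ failures. Hence, almost surely, Assumption~2 holds for every $\beta>s+1/2$ with $D^-(\Lambda)=1$.

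\noindent{\bf(vii)} Estimator \fr{fhat} does not use $s,\beta,A,b,\Lambda,a$ or $I$. It does use the noise parameters, the $\nu_l$, the constants $c_0,C_0$ and the choice of the $M_0$ channels. Besov balls with $p<2$ are covered only through their embedding in $B_{2,\infty}^{s+1/2-1/p}$, and no optimality is claimed for them.
\end{remark}

\section{Proofs.}

We use two classical theorems.

\emph{Sampling theorem} (Duffin and Schaeffer~(1952); see also Landau~(1967)). A set $\Lambda\subseteq\ZZ$ satisfies \fr{samp} for every interval of length less than $D^-(\Lambda)$.

\emph{Corona theorem} (Carleson~(1962)). If $F_1,\dots,F_{M_0}$ are analytic in a half-plane and $c\le\sum_l|F_l|\le C$ there, then $\sum_l\phi_lF_l=1$ for some analytic functions $\phi_l$ bounded by a constant depending only on $c$, $C$ and $M_0$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:noise}.} Let $\Phi$ be the Fourier transform of $\varphi\II_{[0,1]}$. The variance is a constant times $\int|\Phi(x)|^2|x|^{\alpha-1}dx$. Let $\psi$ be the transform of a smooth compactly supported function equal to one on $[0,1]$. Then $\Phi=\Phi*\psi$, so
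\[
|\tilde\varphi(m)|^2=|\Phi(m)|^2\le C\int|\Phi(x)|^2|\psi(m-x)|\,dx.
\]
Since $\sum_m\br m^{\alpha-1}|\psi(m-x)|\le C\br x^{\alpha-1}\le C|x|^{\alpha-1}$, inequality \fr{varlow} follows.

Now let the frequencies lie in $W_j$. By Plancherel's formula, the region $|x|\ge2^{j-2}$ contributes at most $C2^{j(\alpha-1)}\|\varphi\|_2^2$. On the remaining region $|\Phi(x)|^2\le C2^{-j}\|\varphi\|_2^2$. This is trivial for $j=0$, and otherwise it follows from $|\Phi(x)|\le\sum_{W_j}|\tilde\varphi(m)|/|x-m|$. Integrating against $|x|^{\alpha-1}$ gives the same bound.

Finally, a centered Gaussian vector in $\RR^k$ whose covariance has norm at most $v^2$ exceeds $v(\sqrt k+\sqrt{2u})$ in length with probability at most $e^{-u}$. Apply this to each block and each single frequency, with $u$ a large multiple of $\cL$. There are at most $C2^J\le C\bar\eps^{\,-C}$ such events, so a union bound completes the proof. $\Box$

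\medskip\noindent
{\bf Proof of Lemma \ref{lem:stab}.} Put $w(z)=|[G(z),H(z)]|$ and $n=\lfloor\gamma\rfloor$.

\emph{Step 1: from $\Lambda$ to a strip.} The function $X=\tilde g_l\tilde h_{l'}-\tilde g_{l'}\tilde h_l$ is bounded on $\RR$ and is the transform of a distribution supported in $[-a,a]$. Choose $\theta>0$ with $2a+2\theta<D^-(\Lambda)$. Let $\psi$ be the transform of a smooth function supported in $[-\theta,\theta]$, with $\psi(0)=1$. For $|\im z|\le1$, apply the sampling theorem to $F=X\psi(\cdot-z)$. This gives
\[
|X(z)|^2=|F(z)|^2\le C\|F\|_{L^2(\RR)}^2\le C\sum_{m\in\Lambda}|X(m)|^2|\psi(m-z)|^2.
\]
Since $\psi$ decays rapidly in the strip and $\br z\le\br m\br{z-m}$, we get for every $k$
\be\label{local}
w(z)^2\le C_k\sum_{m\in\Lambda}w(m)^2\br{z-m}^{-k},\qquad|\im z|\le1.
\ee
Take $k>2\gamma+1$ and use \fr{hyp}. For either value of $r$, we obtain $w(z)\le C\eta$ on $|z|\le1/2$. Splitting the sum in \fr{local} at $\br m=2T$ also gives
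\be\label{w2}
\int_{\br x\le T}w(x-i)^2dx+\sum_{\br m\le T}w(m)^2\le C\eta^2T^{2\gamma+1},\qquad T\ge1.
\ee
If $r=\infty$, then moreover $w(z)\le C\eta\br z^\gamma$ throughout the strip.

\emph{Step 2: two analytic quotients.} On the half-planes $\Pi_\pm=\{\pm\im z>-2\}$, let
\[
e_l^\pm(z)=(3\mp iz)^{\nu_l}e^{\pm\pi i|I|z}.
\]
There $|e_l^\pm(z)|\asymp\br z^{\nu_l}e^{-\pi|I||\im z|}$. By \fr{PL}, the functions $e_l^\pm\tilde g_l$ and $e_l^\pm\tilde h_l$ are bounded on $\Pi_\pm$, and by \fr{A2}, $\sum_l|e_l^\pm\tilde g_l|\ge c$. The corona theorem provides bounded analytic $\phi_l^\pm$ with $\sum_l\phi_l^\pm e_l^\pm\tilde g_l=1$. The functions
\[
u_\pm=\sum_l\phi_l^\pm e_l^\pm\tilde h_l
\]
are bounded and analytic on $\Pi_\pm$, and
\[
\tilde h_l-u_\pm\tilde g_l=\sum_{l'}\phi_{l'}^\pm e_{l'}^\pm\,(\tilde h_l\tilde g_{l'}-\tilde h_{l'}\tilde g_l).
\]
Since $|G|\ge c_0$, it follows that
\be\label{jump}
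|H-u_\pm G|\le Cw,\qquad|u_+-u_-|\le Cw\qquad\text{on }|\im z|\le1.
\ee

\emph{Step 3: gluing.} Let $P$ be the Taylor polynomial of $u_+$ at zero of degree $n$. Let $\Gamma$ be the line $\im\zeta=-1$, oriented to the right. For $\im z>-1$,
\be\label{cauchy}
u_+(z)-P(z)=\frac{z^{n+1}}{2\pi i}\int_\Gamma\frac{u_+(\zeta)-u_-(\zeta)}{\zeta^{n+1}(\zeta-z)}\,d\zeta.
\ee
Indeed, closing the contour upwards shows that the term with $u_+$ equals the left-hand side, and closing it downwards shows that the term with $u_-$ vanishes. By Step~1 and \fr{jump}, it suffices to prove the asserted bounds with $u_+-P$ in place of $H-PG$.

Let $\Gamma_k$ be the part of $\Gamma$ on which $2^k\le\br{\operatorname{Re}\zeta}<2^{k+1}$. By \fr{w2}, $\int_{\Gamma_k}w\le C\eta2^{k(\gamma+1)}$. For $|z|\le1/2$, expression \fr{cauchy} is therefore at most $C\eta\sum_k2^{k(\gamma-n-1)}\le C\eta$ in modulus.

Now let $z=x$ be real, with $2^j\le\br x<2^{j+1}$. Since $n<\gamma<n+1$, the pieces with $|k-j|\ge2$ contribute at most
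\[
C\eta\,2^{j(n+1)}\sum_k2^{k(\gamma-n)}2^{-(k\vee j)}\le C\eta2^{j\gamma}.
\]
The remaining pieces contribute
\[
\frac{x^{n+1}}{2\pi i}\int\frac{F(t)\,dt}{t-i-x},
\]
where $F(t)$ is the restriction of $(u_+-u_-)(\zeta)\zeta^{-n-1}$, $\zeta=t-i$, to those pieces. If $r=\infty$, then $|F|\le C\eta2^{j(\gamma-n-1)}$, so this contribution is at most $C\eta2^{j\gamma}(j+1)$. If $r=2$, then $\|F\|_2\le C\eta2^{j(\gamma-n-1/2)}$, and we use the identity
\[
\frac1{2\pi i}\int\frac{F(t)\,dt}{t-i-m}=\int_0^\infty\tilde F(v)e^{-2\pi v}e^{2\pi imv}dv.
\]
By Parseval's identity on each unit interval, this sequence has $\ell^2(\ZZ)$-norm at most $C\|F\|_2$. The contribution thus has $\|\cdot\|_{j,2}$-norm at most $C\eta2^{j\gamma}$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} Let $\gamma_*=\min_{l\le M_0}\gamma_l$. Fix a non-integer $\gamma$ with $s\vee1<\gamma<\gamma_*$, and put $n=\lfloor\gamma\rfloor$. For \fr{up1}, take $r=\infty$ and $K=N\cL^{-3/(2\gamma)}$. For \fr{up2}, take $r=2$ and $K=N$. The definitions give $2^J\ge N$, $\sum_{j\le J}2^j\sigma_j^2\le C$ and $\bar\eps\le N^{-s}$.

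We always have $\|\widehat f\|_2^2\le C\|f\|_2^2+C\sum_{j\le J}2^j\|\bE\|_{j,2}^2$, so $\EE\|\widehat f-f\|_2^4\le C$. By Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $CN^{-2s}$ to the risk. From now on we work on $\Omega$.

\emph{Step 1: the cross-relations.} Since $[\bY,G]=[\bE,G]$, the true kernels form a candidate. Hence $|\widehat I|\le|I|$. For $2^j\le N$ we have $2^{j\beta}\sigma_j=\max_l(2^j/N_l)^{\gamma_l}\le(2^j/N)^{\gamma_*}$, and therefore
\be\label{lam}
2^{j\beta}\lambda_{j,2}\le C(2^j/N)^\gamma,\qquad 2^{j\beta}\lambda_{j,\infty}\le C\cL^{1/2}(2^j/N)^\gamma.
\ee
In the first bound, the factor $(1+2^{-j}\cL)^{1/2}$ matters only for $2^j\le\cL$, and there it is absorbed by $(2^j/N)^{\gamma_*-\gamma}$. Now
\[
\tilde f\,[G,\widehat G]=[\bY,\widehat G]-[\bE,\widehat G].
\]
Together with \fr{cross}, \fr{F} and \fr{lam}, this shows that $H=\widehat G$ satisfies \fr{hyp} for $2^j\le N$, with $\eta=CN^{-\gamma}$ if $r=2$ and $\eta=C\cL^{1/2}N^{-\gamma}$ if $r=\infty$. For $2^j>N$, \fr{hyp} holds because $G$ and $\widehat G$ are bounded.

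\emph{Step 2: the kernel error.} Let $t$ and $\hat t$ be the midpoints of $I$ and $\widehat I$. As noted in Section~2, both are bounded. Translate $g$ and $\widehat g$ so that both intervals are centered at zero. This leaves $|[G,\widehat G]|$ unchanged on $\RR$, so Lemma~\ref{lem:stab} applies. Put $Q(z)=P(z)e^{2\pi i(t-\hat t)z}$. Translating back, we obtain
\be\label{GQ}
\|\widehat G-QG\|_{j,r}\le C(2^j/K)^\gamma\quad(2^j\le K),\qquad|\widehat G(z)-Q(z)G(z)|\le CK^{-\gamma}\quad(|z|\le1/2).
\ee
Both $g$ and $\widehat g$ satisfy \fr{A3}. The second bound in \fr{GQ} and Cauchy's estimate, applied to the first kernel, thus give
\be\label{Q01}
|Q(0)-1|+|Q'(0)|\le CK^{-\gamma}.
\ee
On the last block with $2^j\le K$, the first bound in \fr{GQ} and $|G|\ge c_0$ yield $\|P\|_{j,r}\le C$. By the equivalence of norms on polynomials of degree at most $n$, the coefficients of $P(K\,\cdot)$ are bounded. Since $Q'(0)=P'(0)+2\pi i(t-\hat t)Q(0)$ and $\gamma>1$, \fr{Q01} implies $|t-\hat t|\le C/K$. So $Q$ is bounded on the disc $|z|\le4K$. Its Taylor coefficients therefore satisfy $|q_k|\le CK^{-k}$, and its Taylor remainder after degree $n$ is at most $C(|x|/K)^{n+1}$ for $|x|\le2K$. Combining these facts with \fr{GQ} and \fr{Q01} gives
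\be\label{Gerr}
\|\widehat G-G\|_{j,r}\le C(2^j/K)^\gamma+C\sum_{k=2}^n|q_k|2^{jk},\qquad2^j\le K.
\ee
For $r=\infty$, this bound holds at every real $x$ with $2^j\le\br x<2^{j+1}$.

If $\bar\delta<\infty$, then \fr{fit} gives $|\widehat G(m)-G(m)|\le C\bar\delta\cL^{1/2}$ for $m=1,\dots,n$. By \fr{GQ} and \fr{Q01}, $|\sum_{k=2}^nq_km^k|\le C(\bar\delta\cL^{1/2}+K^{-\gamma})$ at these points. Inverting a Vandermonde matrix, we conclude that in all cases
\be\label{qk}
|q_k|\le C\big[K^{-k}\wedge(\bar\delta\cL^{1/2}+K^{-\gamma})\big],\qquad2\le k\le n.
\ee

\emph{Step 3: the risk.} The map $v\mapsto v/(|v|^2\vee c_0^2)$ is bounded and Lipschitz. On a retained block, the error at frequency $m$ is therefore at most
\[
C|\tilde f(m)||\widehat G(m)-G(m)|+C|\bE(m)|,
\]
and $\|\bE\|_{j,2}\le\lambda_{j,2}\le C\|\tilde f\|_{j,2}$. On a discarded block with $j\le J$, we have $\|\tilde f\|_{j,2}\le C\lambda_{j,2}$. Using the definition of $\cF$ when $r=\infty$ and that of $\cF^\circ$ when $r=2$, we get
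\[
\|\widehat f-f\|_2^2\le C2^{-2Js}+C\sum_{j\le J}\big(2^j\lambda_{j,2}^2\wedge2^{-2js}\big)+C\sum_{j\le J}2^{-2js}\|\widehat G-G\|_{j,r}^2.
\]
By \fr{lam} and $\beta\ge s+1/2$, we have $2^j\lambda_{j,2}^2\le C2^{-2js}(2^j/N)^{2\gamma}$ for $2^j\le N$. Since $\gamma>s$, the first two terms are $O(N^{-2s})$. By \fr{Gerr} and the boundedness of $\widehat G-G$, the third is at most
\[
CK^{-2s}+C\sum_{k=2}^n|q_k|^2\sum_{2^j\le K}2^{2j(k-s)}.
\]
By \fr{qk}, a term with $k>s$ is $O(K^{-2s})$, and a term with $k=s$ is $O(\cL K^{-2s})$. A term with $2\le k<s$ is $O\big(K^{-2s}+(\bar\delta^{\,2}\cL\wedge K^{-4})\big)$. For $K=N$ and $s\ne2$, this proves \fr{up2}. For $r=\infty$ we have $K^{-2u}\le\cL^3N^{-2u}$ whenever $0<u\le\gamma$, and \fr{up1} follows. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.} By \fr{varlow}, each fGn is distributed as the sum of two independent Gaussian processes, the first of which has independent real Fourier coefficients with variances $c\br m^{\alpha-1}$. Removing the second process can only reduce the minimax risk, so we work with the first. Put $\mu_l=2\nu_l+\alpha_{2l}-1$.

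\emph{Base kernels.} Let $\theta=a/2$ in parts (a) and (b), and $\theta=(2a-1)/3$ in part (c). Let $\chi_0\ge0$ be smooth, equal to one on $[0,\theta/2]$ and zero beyond $\theta$. Let $k_l$ be the probability density proportional to $t^{\nu_l-1}e^{-pt}\chi_0(t)$ on $t>0$. For $\im z\le0$, $\zeta=p+2\pi iz$ and an integer $n>\nu_l$, integration by parts gives
\[
\int_0^\infty t^{\nu_l-1}\chi_0(t)e^{-\zeta t}dt=\Gamma(\nu_l)\zeta^{-\nu_l}+O(|\zeta|^{-n}),
\]
uniformly in $p\ge1$. For a large fixed $p$, it follows that $|\tilde k_l(z)|\asymp\br z^{-\nu_l}$ on $\im z\le0$. Put $t_-=-\int tk_1(t)\,dt$ and $I=[t_-,t_-+a]$, and define
\[
g_l^0(t)=k_l(t-t_-)\quad(l<M_0),\qquad g_l^0(t)=k_l(t_-+a-t)\quad(l\ge M_0).
\]
Then $g^0\in\cG$, because $g_1^0$ ensures \fr{A2} in the lower half-plane and $g_{M_0}^0$ ensures it in the upper one.

Let $U_+$ and $U_-$ be transforms of real distributions supported in $[0,a-\theta]$ and $[\theta-a,0]$ respectively, with $|U_\pm-1|\le1/2$ on $\RR$. This bound extends to the lower half-plane for $U_+$ and to the upper half-plane for $U_-$. Hence the kernels
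\be\label{pert}
\tilde g_l=\tilde g_l^0U_+\quad(l<M_0),\qquad\tilde g_l=\tilde g_l^0U_-\quad(l\ge M_0)
\ee
are supported in $I$ and satisfy \fr{A1} and \fr{A2}.

Let $\tilde f_0(m)=4b\br m^{-\beta}$. If $U(-m)=\overline{U(m)}$ and $1/4\le|U|\le4$, then $\tilde f_0/U$ defines an element of $\cF^\circ$. Changing the mean of $\tilde Y_l$ by $\tilde f_0\tilde g_l^0v$, or that of $\tilde g_l^\delta$ by $\tilde g_l^0v$, is a Gaussian shift. Its squared standardized length, which is twice the Kullback divergence, is respectively at most
\be\label{KL}
C\sum_m(N_l/\br m)^{2\gamma_l}|v(m)|^2\qquad\text{or}\qquad C\delta_l^{-2}\sum_m\br m^{-\mu_l}|v(m)|^2.
\ee

\emph{Part (a).} Fix a large integer $n$ and an integer $m_0\ge n/\theta$. For positive multiples $k$ of $m_0$, let
\[
v_k(x)=\varphi(x-k)+\varphi(x+k),\qquad\varphi(x)=\Big(\frac{\sin(\pi x/m_0)}{\pi x/m_0}\Big)^n.
\]
Each $v_k$ is the transform of a real function supported in $[-\theta/2,\theta/2]$. It vanishes to order at least two at the origin, and $v_k(k')=\II(k=k')$ at positive multiples $k'$ of $m_0$. In addition, $\sum_k|v_k|\le C$, and
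\be\label{vk}
\sum_m\br m^{-u}|v_k(m)|^2\le Ck^{-u}\qquad\text{for }u=2\gamma_l\text{ and }u=\mu_l.
\ee
For $\omega_k\in\{0,1\}$ and a small constant $c_1$, take \fr{pert} with
\[
U_+(x)=1+c_1e^{-\pi i\theta x}\sum_{k\in m_0\ZZ\cap[N,2N]}\omega_kv_k(x),\qquad U_-=1,\qquad\tilde f=\tilde f_0/U_+.
\]
Condition \fr{A3} holds, and the channels $l<M_0$ do not depend on $\omega$. Flipping $\omega_k$ changes $1/U_+$ by at most $4c_1|v_k|$. Since $N_l\le N$ for $l\ge M_0$, \fr{KL} and \fr{vk} show that the divergence is bounded when $\underline\delta=\infty$. The coefficient $\tilde f(k)$ depends on $\omega_k$ alone and changes by at least $cN^{-\beta}$. Assouad's lemma (Tsybakov~(2009), Chapter~2) gives
\[
\cR(\cF^\circ)\ge cN\cdot N^{-2\beta}=cN^{-2s}.
\]
If $N_1\asymp N$, the same argument applies to the same responses with the fixed kernels $g^0$.

\emph{Part (c).} Let $k$ be the least multiple of $m_0$ with $k\ge x$, and put $U_\pm(z)=1+c_1e^{\mp\pi iz}v_k(z)$. These multipliers are admissible in \fr{pert}, because $(1+\theta)/2=a-\theta$. They preserve \fr{A3}, and they coincide on $\ZZ$. Let $f_1$ be obtained from $f_0$ by raising the coefficients at $\pm k$ to $4b\br k^{-s}$. Compare $(f_1,g^0)$ with the response $\tilde f_1/U_+$ and the kernels \fr{pert}. Both responses lie in $\cF$, and their distance is at least $cx^{-s}$. The laws of \fr{model} are identical. By \fr{KL} and \fr{vk}, the divergence between the laws of \fr{kernel} is at most $C\sum_l\delta_l^{-2}x^{-\mu_l}\le C$. Le Cam's two-point bound proves (c).

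\emph{Part (b).} We construct two priors under which the data are almost equally distributed but $\tilde f(1)$ is different. We may assume that $\kappa<1$. Set
\[
K=(N\vee\underline\delta^{-1/2})^{1+\kappa},\qquad B=K^{\kappa/2},\qquad\lambda=(\ln K)^{-2},\qquad q=\lceil8/\kappa\rceil.
\]
Under the first prior, let $\xi_0,\xi_1,\dots$ be independent and uniform on the $q$ roots of $\xi^q=i\lambda^q$. Under the second, use the roots of $\xi^q=-i\lambda^q$. The moments $\EE\,\xi^u\bar\xi^v$ with $u+v<q$ agree under the two priors. Fix a nonzero smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$, and put
\[
V(x)=\sum_{0\le k<\lfloor K/B\rfloor}\xi_k\,\chi\Big(\frac{x-K}B-k\Big)\quad(x\ge0),\qquad V(-x)=\overline{V(x)},\qquad S=\ln(1-V).
\]
Below, $O(K^{-\infty})$ means $O(K^{-n})$ for every $n$, uniformly in the $\xi_k$.

\emph{Factorization.} The function $S$ is supported in $K\le|x|\le2K$, and $|S^{(n)}|\le C_n\lambda B^{-n}$. Write $S=S_++S_-$ by restricting its inverse transform to $t>0$ and to $t<0$. Each $S_\pm$ is a linear combination of $S$ and its Hilbert transform. Therefore
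\[
\|S_\pm^{(n)}\|_\infty\le C_nB^{-n}\lambda\ln K,\qquad\|S_\pm^{(n)}\|_2\le C_nB^{-n}K^{1/2}.
\]
The function $e^{-S_+}-1$ lies in the same Hardy space as $S_+$. So it is the transform of a real function $a_+$ supported in $t\ge0$. By the chain rule and Plancherel's formula, $\|t^na_+\|_2\le C_nB^{-n}K^{1/2}$ for every $n$. Consequently,
\[
\int_\theta^\infty(1+t)|a_+(t)|\,dt=O(K^{-\infty}).
\]
Truncate $a_+$ to $[0,\theta]$, and treat $e^{S_-}-1$ in the same way. For large $K$, this gives multipliers admissible in \fr{pert} such that, uniformly on $\RR$,
\be\label{WH}
U_+=e^{-S_+}+O(K^{-\infty}),\qquad U_-=e^{S_-}+O(K^{-\infty}),\qquad U_-/U_+=1-V+O(K^{-\infty}).
\ee
The first two relations also hold for the first derivatives.

To restore \fr{A3}, multiply all the transforms in \fr{pert} by
\[
D(x)=U_+(0)^{-1}\exp\{-xU_+'(0)/U_+(0)\}.
\]
Since $U_+(0)$ is real and $U_+'(0)$ is imaginary, this is a common bounded rescaling and a common translation. The resulting kernels lie in $\cG$. Take $\tilde f=\tilde f_0/(DU_+)$, which lies in $\cF^\circ$.

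\emph{Separation.} For $|x|\le K/2$ we have $S_+(x)=(2\pi i)^{-1}\int S(y)(x-y)^{-1}dy$. Subtracting the Taylor polynomial of degree one gives
\be\label{logU}
\ln(DU_+)(x)=\frac{x^2}{2\pi i}\int\frac{S(y)\,dy}{y^2(y-x)}+O(K^{-\infty}).
\ee
In particular,
\[
\tilde f(1)=\tilde f_0(1)\big(1-T+O(K^{-3})\big),\qquad T=\frac1\pi\int_K^{2K}\frac{\im S(y)}{y^3}\,dy.
\]
Expanding the logarithm shows that $\EE\,\im\ln(1-\xi u)=\mp q^{-1}\arctan(\lambda^qu^q)$ for $0\le u\le1$, where the upper sign corresponds to the first prior. Thus $\EE T=\mp\Delta$, with $\Delta\asymp\lambda^qK^{-2}$. Also, $T$ is a sum of at most $K/B$ independent terms, each of size $O(BK^{-3})$. Hence $\Var T\le CBK^{-5}=o(\Delta^2)$. With probability tending to one, $\tilde f(1)/\tilde f_0(1)$ is therefore within $\Delta/2$ of $1+\Delta$ under the first prior, and within $\Delta/2$ of $1-\Delta$ under the second.

\emph{Indistinguishability.} By \fr{WH} and \fr{logU}, $|DU_\pm(m)-1|\le C(\br m/K)^2$ for all $m$. If kernel observations are present, then $\mu_l>5$. By \fr{KL}, their divergence from the law under $g^0$ is then at most $C\underline\delta^{-2}K^{-4}\le CN^{-4\kappa}$.

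The mean of $\tilde Y_l$ is $\tilde f_0\tilde g_l^0$ for $l<M_0$, and it is $\tilde f_0\tilde g_l^0(1-V+O(K^{-\infty}))$ for $l\ge M_0$. For the latter channels $N_l\le K$, so \fr{KL} allows us to drop the remainder. Up to $o(1)$ in total variation, the data therefore form a Gaussian shift $\sum_k\tau_k(\xi_k)$, where each $\tau_k$ is real-linear. By \fr{KL} and $\gamma_l>1$, the standardized lengths satisfy
\[
|\tau_k(\xi_k)|^2\le CB(N/K)^2\le CK^{-\kappa/2}=:\varrho^2.
\]

Change the laws of the $\xi_k$ from one prior to the other, one index at a time, conditioning on the remaining variables. Let $p_1,p_2$ be the two conditional mixture densities, and let $p_0$ be the density with $\xi_k=0$. Let $\varpi$ be the difference of the two laws of $\xi_k$. Then
\[
\|p_1-p_2\|_1^2\le\int\frac{(p_1-p_2)^2}{p_0}=\iint e^{\tau_k(\xi)\cdot\tau_k(\xi')}\varpi(d\xi)\varpi(d\xi')\le4\sum_{n\ge q}\frac{\varrho^{2n}}{n!}\le CK^{-4},
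\]
because the terms of degree less than $q$ in the exponential series vanish. Summing over at most $K$ indices shows that the two mixtures are at total variation distance $o(1)$.

Any test between the priors thus has total error probability $1-o(1)$. Apply this to the test based on the sign of $\operatorname{Re}(\check c/\tilde f_0(1))-1$, where $\check c$ is an arbitrary estimate of $\tilde f(1)$. It follows that
\[
\cR(\cF^\circ)\ge c\Delta^2\ge c(\ln K)^{-4q}(\underline\delta^2\wedge N^{-4})^{1+\kappa}.
\]
Since $\kappa$ is arbitrary, the logarithm can be absorbed. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:d}.} Put $N=\eps^{-1/(\beta+\nu)}$ and $\sigma_j=\eps2^{j\nu}$. In the definitions of $\|\cdot\|_{j,2}$, $\lambda_{j,2}$ and $J$, replace the block size $2^j$ by $2^{jd}$. The bound on $\Pr(\Omega^c)$ is unchanged. A candidate is now a vector of real distributions whose joint support has diameter at most $a$, and which satisfies \fr{A1} on $\RR^d$, $\tilde h_1(0)=1$, $\nabla\tilde h_1(0)=0$ and \fr{cross}.

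For each $m$, let $\omega=m/|m|$, taking any fixed direction when $m=0$. Choose a candidate whose projections in the direction $\omega$ fit into the shortest interval, and set $\widehat G(m)=H(m)$. Define $\widehat f$ by \fr{fhat}.

Fix a non-integer $\gamma\in(s\vee1,\beta+\nu)$, put $K=N\cL^{-3/(2\gamma)}$, and work on $\Omega$. As in Step~1 of the proof of Theorem~\ref{th:up}, $g$ is a candidate, and every candidate satisfies
\[
|[G(x),H(x)]|\le C\cL^{1/2}(\br x/N)^\gamma
\]
for $x\in\Lambda$. Each $\tilde g_l\tilde h_{l'}-\tilde g_{l'}\tilde h_l$ is the transform of a distribution supported in a cube of side $2a$, and \fr{samp} does not depend on the position of the cube. The proof of \fr{local} therefore extends the last bound to all $x\in\RR^d$.

On the line $\RR\omega$, the projections of $g$ and of the chosen candidate thus satisfy \fr{hyp} with $\Lambda=\ZZ$ and $r=\infty$. The interval of the candidate is no longer than that of $g$. Step~2 of the proof of Theorem~\ref{th:up} applies uniformly in $\omega$, and \fr{Gerr} at the real point $|m|$ gives
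\[
|\widehat G(m)-G(m)|\le C\big[1\wedge(\br m/K)^{\gamma\wedge2}\big].
\]
Since $\beta\ge s+d/2$, we have $2^{jd}\lambda_{j,2}^2\le C2^{-2js}(2^j/N)^{2\gamma}$ for $2^j\le N$. Step~3 of that proof, with the same treatment of $\Omega^c$, now bounds the risk by
\[
CN^{-2s}+C\cL K^{-2(s\wedge2)}\le C\cL^4N^{-2(s\wedge2)}.\qquad\Box
\]

\begin{thebibliography}{99}\small

\bibitem{B} Benhaddou, R. (2018). Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558.

\bibitem{C} Carleson, L. (1962). Interpolations by bounded analytic functions and the corona problem. {\it Ann. of Math.} 76, 547--559.

\bibitem{CW} Casey, S.D., Walnut, D.F. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. {\it SIAM Rev.} 36, 537--577.

\bibitem{CH} Cavalier, L., Hengartner, N.W. (2005). Adaptive estimation for inverse problems with noisy operators. {\it Inverse Problems} 21, 1345--1361.

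\bibitem{DP} De Canditiis, D., Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} 33, 293--306.

\bibitem{D} Delattre, S., Hoffmann, M., Picard, D., Vareschi, T. (2012). Blockwise SVD with error in the operator and application to blind deconvolution. {\it Electron. J. Stat.} 6, 2274--2308.

\bibitem{DS} Duffin, R.J., Schaeffer, A.C. (1952). A class of nonharmonic Fourier series. {\it Trans. Amer. Math. Soc.} 72, 341--366.

\bibitem{GLL} Gassiat, \'E., Le Corff, S., Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Ann. Statist.} 50, 303--323.

\bibitem{GH} Gohberg, I., Heinig, G. (1976). The resultant matrix and its generalizations II. The continual analogue of the resultant operator. {\it Acta Math. Acad. Sci. Hungar.} 28, 189--209.

\bibitem{HB} Harikumar, G., Bresler, Y. (1999). Perfect blind restoration of images blurred by multiple filters: theory and efficient algorithms. {\it IEEE Trans. Image Process.} 8, 202--219.

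\bibitem{HR} Hoffmann, M., Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. {\it Ann. Statist.} 36, 310--336.

\bibitem{H} H\"ormander, L. (1967). Generators for some rings of analytic functions. {\it Bull. Amer. Math. Soc.} 73, 943--949.

\bibitem{JS} Johannes, J., Schwarz, M. (2013). Adaptive Gaussian inverse regression with partially unknown operator. {\it Comm. Statist. Theory Methods} 42, 1343--1362.

\bibitem{K} Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. {\it Appl. Comput. Harmon. Anal.} 38, 357--384.

\bibitem{La} Landau, H.J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. {\it Acta Math.} 117, 37--52.

\bibitem{LKR} Lee, K., Krahmer, F., Romberg, J. (2018). Spectral methods for passive imaging: nonasymptotic performance and robustness. {\it SIAM J. Imaging Sci.} 11, 2110--2164.

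\bibitem{LNS} Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.

\bibitem{T} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.

\bibitem{W} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} 143, 867--881.

\bibitem{X} Xu, G., Liu, H., Tong, L., Kailath, T. (1995). A least-squares approach to blind channel identification. {\it IEEE Trans. Signal Process.} 43, 2982--2993.

\end{thebibliography}

\end{document}
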